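# Exact Complexity of Extended Projection Methods for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's extended projection method solves a variational inequality VI$(X,F)$ by inverting $G=I+\beta F$ at points of a closed convex set $K\supseteq G(X)$. It converges if a solution $x^*$ exists, $K$ lies in the range of $G$, and $F$ is monotone on $G^{-1}(K)$. Under these assumptions, we give a globally convergent method with the same work per iteration. Its natural residual after a prescribed number $N$ of iterations is at most $d/(2\sqrt N)$, where $G(x^0)\in K$ and $\|G(x^0)-G(x^*)\|\le d$. In sufficiently high dimension, no deterministic method that inverts $G$ at $N$ points of $K$ has a smaller worst-case bound, even if it may also evaluate $F$ any prescribed number of times. By contrast, the last iterate of the original method has worst-case order $N^{-1/4}$ in the Euclidean metric. If $K$ contains a ball of radius $\delta\le d$ about $G(x^*)$, the dimension-free number of inversions needed for a residual $\varepsilon\le d$ is of order $d^2/[\varepsilon(\varepsilon+\delta)]$.

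**Key Words.** Monotone variational inequalities, projection methods, Halpern iteration, global convergence, complexity lower bounds.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and convex, and let $F:D(F)\to\mathbb R^n$ be continuous, with $X\subseteq D(F)\subseteq\mathbb R^n$. Problem VI$(X,F)$ asks for a point $x^*\in X$ satisfying
$$F(x^*)^T(x-x^*)\ge0,\qquad\text{for all }x\in X.$$
For a fixed $\beta>0$, put
$$G(x)=x+\beta F(x),\qquad r(x)=x-P_X[x-\beta F(x)],\tag{1}$$
where $P_X$ is the Euclidean projection onto $X$. The solutions are exactly the zeros of the natural residual $r$.

Zhao (Ref. 1) studied this problem under the following assumption.

**Assumption A.** The set $K$ is closed and convex, $G(X)\subseteq K\subseteq G(D(F))$, the mapping $F$ is monotone on $G^{-1}(K)$, and VI$(X,F)$ has a solution.

His extended projection method can be written as
$$G(x^{k+1})=P_{H,K}[G(x^k)-\alpha H^{-1}r(x^k)].\tag{2}$$
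Here, $H$ is symmetric and positive definite, and $P_{H,K}$ is the projection onto $K$ in the norm $\|y\|_H=(y^THy)^{1/2}$. Each step needs one *inversion*, that is, the solution of $G(x)=y$ for some $y\in K$. The main result of Ref. 1, Theorem 2.2, states that (2) converges to a solution if Assumption A holds and $0<\alpha<2\lambda_{\min}(H)$. It gives no rate.

The case $K=\mathbb R^n$ is now well understood. Let $d$ be a bound on $\|G(x^0)-G(x^*)\|$. For $H=\alpha I$, iteration (2) is then the Douglas–Rachford method (Ref. 2), whose residual is $O(d/\sqrt N)$ after $N$ steps (Refs. 3–4). Halpern's iteration (Ref. 5) improves this to $d/(N+1)$, as shown by Lieder (Ref. 6) and, in an equivalent form, by Kim (Ref. 7). Park and Ryu (Ref. 8) proved that this bound is exactly optimal among deterministic methods for nonexpansive fixed-point problems. The optimal fixed-step methods are described in Refs. 9–10.

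These accelerated bounds use an operator that can be evaluated wherever the iteration leads. Under Assumption A, the equation $G(x)=y$ may have no solution for $y\notin K$. Diakonikolas (Ref. 11) treated cocoercive operators on a convex set by applying Halpern's iteration to a projected step. That approach makes the projected step $O(1/N)$, but it yields only $O(N^{-1/2})$ for $\|r\|$. The latter order also holds for the best of the first $N$ iterates of (2). These results do not say whether the order $1/N$ can be reached under Assumption A, or what the best possible bound is.

In this paper, we show that the best dimension-free bound for deterministic methods is exactly
$$\|r(x^N)\|\le d/(2\sqrt N).$$
We construct a globally convergent method that attains it for every $K$. Our lower bound allows arbitrary use of $X$ and $K$, an arbitrary output point, and any prescribed number of evaluations of $F$. We also show how the complexity changes from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ as $G(x^*)$ moves into the interior of $K$.

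The method averages projections taken from the initial point, a device familiar from Nesterov's work on convex minimization (Ref. 12). Its analysis is a constrained counterpart of the potential argument in Ref. 11. The lower bound uses the resisting-oracle principle of Nemirovski and Yudin (Ref. 13) and a chain of hidden directions, as in Ref. 8. The new ingredients are a dilation of $K$ by the factor $(N+1)/N$, which makes the upper bound exact, and a construction that keeps a component of the residual normal to $K$ while respecting $G(X)\subseteq K$.

The method is analyzed in Section 2, the lower bounds are proved in Section 3, and Section 4 concludes.

## 2. Averaged Extended Projection Methods

Assumption A is in force throughout this section, and $\|\cdot\|$ is the Euclidean norm. Since $G$ is strongly monotone with modulus 1 on $G^{-1}(K)$, its inverse is single-valued and nonexpansive on $K$. Define
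$$\Phi(y)=r(G^{-1}(y)),\qquad y\in K.$$
The zeros of $\Phi$ are the points $G(x^*)$, where $x^*$ solves VI$(X,F)$. The first lemma is the classical firm nonexpansiveness of the Douglas–Rachford operator (Ref. 2), restricted to $K$.

**Lemma 2.1.** For all $y,y'\in K$,
$$[\Phi(y)-\Phi(y')]^T(y-y')\ge\|\Phi(y)-\Phi(y')\|^2.\tag{3}$$

**Proof.** Let $\Delta x,\Delta f,\Delta r$ be the differences of $x,\beta F(x),r(x)$ at the points $G^{-1}(y)$ and $G^{-1}(y')$. The vector $r(x)-\beta F(x)$ is normal to $X$ at $x-r(x)$. Hence $(\Delta r-\Delta f)^T(\Delta x-\Delta r)\ge0$, that is,
$$\Delta r^T(\Delta x+\Delta f)\ge\|\Delta r\|^2+\Delta f^T\Delta x.$$
The last term is nonnegative, and $\Delta x+\Delta f=y-y'$. □

**Algorithm 2.1.**

Step 0. Choose $x^0\in G^{-1}(K)$, for instance any point of $X$. Choose a symmetric positive definite matrix $H$ and $0<\alpha\le\lambda_{\min}(H)$.

Step 1. Choose an integer $N\ge1$ and set $y^0=G(x^0)$. For $k=0,\dots,N-1$, compute
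$$z^k=P_{H,K}\Big[y^0-\frac{2N(k+1)}{N+1}\,\alpha H^{-1}r(x^k)\Big],\tag{4}$$
$$y^{k+1}=y^0+\frac{N+1}{N(k+2)}\sum_{j=0}^k(z^j-y^0),\tag{5}$$
and solve $G(x^{k+1})=y^{k+1}$.

Step 2. Stop, or take $x^N$ as the new $x^0$ and repeat Step 1, possibly with another $N$.

One execution of Step 1 is called a *cycle*. For $k\le N-1$, we have $(N+1)(k+1)\le N(k+2)$. Thus, $y^{k+1}$ is a convex combination of $y^0,z^0,\dots,z^k$. It belongs to $K$, and the algorithm is well defined.

In the next two lemmas, we consider one cycle and write
$$\langle u,v\rangle=u^THv,\qquad |u|=\|u\|_H,\qquad A=\alpha H^{-1}\Phi,\qquad A_k=A(y^k).$$
By (3) and $\alpha\le\lambda_{\min}(H)$,
$$\langle A(y)-A(y'),y-y'\rangle\ge|A(y)-A(y')|^2,\qquad y,y'\in K.\tag{6}$$

**Lemma 2.2.** For every $z\in K$,
$$\langle A_N,y^N-z\rangle\le|z-y^0|^2/(4N).\tag{7}$$

**Proof.** Translate the $y$-space so that $y^0=0$, and put
$$K'=\frac{N+1}{N}K\supseteq K,\qquad s_k=\frac{N+1}{N}z^k.$$
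For $0\le k<N$, write $t=k+1$. By (4), $s_k$ is the projection of $-2tA_k$ onto $K'$. Therefore,
$$t\langle A_k,s_k-s\rangle\le\tfrac12\langle s_k,s-s_k\rangle,\qquad\text{for all }s\in K'.\tag{8}$$
By (5),
$$(t+1)y^t=s_0+\dots+s_k=ty^k+s_k.\tag{9}$$

We prove by induction that, for $k=0,\dots,N$,
$$\langle A_k,(k+1)y^k-ks\rangle\le\frac{k}{4(k+1)}|s|^2,\qquad\text{for all }s\in K'.\tag{10}$$
Both sides vanish for $k=0$. Assume (10) for some $k<N$, and let $s\in K'$. Using (9), then (10) at $s_k$ and (8), we obtain
$$\begin{aligned}
\langle A_k,(t+1)y^t-ts\rangle&=\langle A_k,ty^k-ks_k\rangle+t\langle A_k,s_k-s\rangle\\
&\le\frac{t-1}{4t}|s_k|^2+\frac12\langle s_k,s-s_k\rangle\\
&=-\frac{t+1}{4t}|s_k|^2+\frac12\langle s_k,s\rangle.
\end{aligned}$$
Next, let $h=A_t-A_k$. By (9), $y^t=s_k-t(y^t-y^k)$. Hence (6) gives
$$\begin{aligned}
\langle h,(t+1)y^t-ts\rangle&\le\langle h,(t+1)s_k-ts\rangle-t(t+1)|h|^2\\
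&\le\frac{|(t+1)s_k-ts|^2}{4t(t+1)}\\
&=\frac{t+1}{4t}|s_k|^2-\frac12\langle s_k,s\rangle+\frac{t}{4(t+1)}|s|^2.
\end{aligned}$$
The sum of these two estimates is (10) for the index $t$. Finally, take $k=N$ and $s=(N+1)z/N$ in (10), and divide by $N+1$. □

**Lemma 2.3.** If $y^*\in K$ and $\Phi(y^*)=0$, then $|y^k-y^*|\le|y^0-y^*|$ for $0\le k\le N$, and
$$|y^N-y^*|^2\le|y^0-y^*|^2-|A_0|^2/(N+1).\tag{11}$$

**Proof.** Keep the notation of the preceding proof, with $y^0=0$. For $k<N$, relations (6), (8), and (10) yield
$$\begin{aligned}
t|A_k|^2&\le t\langle A_k,y^k-y^*\rangle\\
&=\langle A_k,ty^k-ks_k\rangle+t\langle A_k,s_k-y^*\rangle-\langle A_k,s_k\rangle\\
&\le\frac{k}{4t}|s_k|^2+\frac12\langle s_k,y^*-s_k\rangle-\langle A_k,s_k\rangle.
\end{aligned}$$
Completing the squares, we get
$$|s_k-y^*|^2+|s_k+2tA_k|^2/t\le|y^*|^2.\tag{12}$$
By (9), $y^k$ is the mean of $0,s_0,\dots,s_{k-1}$, so the first assertion follows by convexity. Since $y^1=s_0/2$, inequality (12) also gives
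$$|y^1-y^*|^2\le|y^*|^2-\tfrac12|s_0+2A_0|^2-\tfrac14|s_0|^2\le|y^*|^2-\tfrac12|A_0|^2.$$
Now write $y^N=(2y^1+s_1+\dots+s_{N-1})/(N+1)$ and use convexity again. □

We can now state the convergence result.

**Theorem 2.1.** Under Assumption A, Algorithm 2.1 has the following properties.

(a) In every cycle, for all $x\in G^{-1}(K)$ and every solution $x^*$,
$$r(x^N)^T[G(x^N)-G(x)]\le\frac{\|G(x)-G(x^0)\|_H^2}{4\alpha N},\tag{13}$$
$$\|r(x^N)\|\le\frac{\|G(x^0)-G(x^*)\|_H}{2\sqrt{\alpha N}}.\tag{14}$$

(b) Let $H=\alpha I$. Let $x^*$ be a solution with $\|G(x^0)-G(x^*)\|\le d$, and let $K$ contain the closed ball of radius $\delta\ge0$ about $G(x^*)$. Then
$$\|r(x^N)\|\,\big(\|r(x^N)\|+\delta\big)\le(d+\delta)^2/(4N).\tag{15}$$
In particular, $\|r(x^N)\|\le d/(2\sqrt N)$ always holds. If $\delta\ge d(N-1)/(N+1)$, then $\|r(x^N)\|\le d/(N+1)$.

(c) If infinitely many cycles of arbitrary lengths are performed, the sequence of all iterates converges to a solution of VI$(X,F)$.

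**Proof.** (a) Inequality (13) is (7) with $z=G(x)$. For $x=x^*$, its left side is at least $\|r(x^N)\|^2$ by (3). This proves (14).

(b) We may assume that $r(x^N)\ne0$. Apply (13) with
$$G(x)=G(x^*)-\delta\,r(x^N)/\|r(x^N)\|\in K.$$
By (3), the left side is at least $\|r(x^N)\|^2+\delta\|r(x^N)\|$, which proves (15). The same inequality holds for every smaller radius. The radius $0$ gives the bound $d/(2\sqrt N)$. For the radius $d(N-1)/(N+1)$, equality in (15) corresponds to $\|r(x^N)\|=d/(N+1)$.

(c) Let $u_j$ be the vector $y^0$ of the $j$th cycle, and let $N_j$ be the length of that cycle. By (11), $\{u_j\}$ is bounded. If $\{N_j\}$ is bounded, summing (11) shows that $\Phi(u_j)\to0$. Otherwise, (14) shows that $\Phi(u_{j+1})\to0$ along a subsequence.

In either case, since $K$ is closed and $\Phi$ is continuous, $\{u_j\}$ has a cluster point $\bar u\in K$ with $\Phi(\bar u)=0$. By Lemma 2.3, $|u_j-\bar u|$ is nonincreasing, so it tends to zero. The same lemma bounds $|y^k-\bar u|$ by $|u_j-\bar u|$ throughout the $j$th cycle. Since $G^{-1}$ is continuous on $K$, all iterates converge to the solution $G^{-1}(\bar u)$. □

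**Remark 2.1.** A cycle of length $N=1$ is one step of (2). For $K=\mathbb R^n$ and $H=\alpha I$, formulas (4)–(5) reduce to
$$y^{k+1}=\frac{1}{k+2}y^0+\frac{k+1}{k+2}\,[y^k-2\Phi(y^k)],$$
which is the optimal Halpern method of Refs. 6–7. Our range for $\alpha$ is smaller than the one in Ref. 1. This does not restrict the problems covered, and Theorem 3.1 below shows that no other choice of parameters improves the bound $d/(2\sqrt N)$.

**Remark 2.2.** Inequality (13) is a rate for the two-mapping variational inequality introduced in Ref. 1. Its proof uses only (6), and not the existence of a zero. Hence Lemma 2.2 applies, after scaling, to any cocoercive mapping on a closed convex set.

## 3. Lower Complexity Bounds

We first specify the methods with which Algorithm 2.1 is compared.

**Definition 3.1.** An *$(N,M)$-method* is a deterministic procedure that is given $X$, $K$, $\beta$, $x^0$, $G(x^0)$, and the numbers $d,\delta$ of Theorem 2.1(b). It obtains further information on $F$ through at most $N$ inversions at points of $K$ and at most $M$ evaluations of $F$ at arbitrary points. The calls may be chosen adaptively and in any order. The method then outputs an arbitrary point $\hat x$.

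A cycle of Algorithm 2.1 is an $(N,0)$-method, because $\beta F(x^k)=y^k-x^k$.

Fix integers $N\ge1$, $M\ge0$ and a number $\delta\ge0$. Put $T=N+M+2$ and $n=4T+1$. Fix an orthogonal decomposition and a half-space,
$$\mathbb R^n=X\oplus Z\oplus\mathbb Re,\qquad K=\{y:e^Ty\ge-\delta\},\tag{16}$$
where $\dim X=3T$, $\dim Z=T$, and $\|e\|=1$. Since only $\beta F$ enters (1), we may take $\beta=1$ in the construction.

With a pair $(x,f)$, associate the pair $(y,r)$ given by
$$y=x+f,\qquad r=P_Xf+(I-P_X)x.\tag{17}$$
If $f=F(x)$, then $y=G(x)$ and $r=r(x)$. The correspondence is linear and invertible, with $x=P_X(y-r)+(I-P_X)r$. Differences of associated pairs satisfy
$$\Delta x^T\Delta f=\Delta r^T\Delta y-\|\Delta r\|^2.\tag{18}$$

Call $F:\mathbb R^n\to\mathbb R^n$ *admissible* if it is Lipschitz continuous and strongly monotone, and $e^TF(x)=0$ for all $x\in X$. For such an $F$, the mapping $G$ is a bijection of $\mathbb R^n$ and $G(X)\subseteq e^\perp\subseteq K$. Assumption A therefore holds.

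We need two extension lemmas. The first is a strict version of the usual finite extension argument for monotone sets (compare Ref. 14).

**Lemma 3.1.** Let finitely many pairs $(y_i,r_i)$ in a Euclidean space satisfy
$$(r_i-r_j)^T(y_i-y_j)>\|r_i-r_j\|^2,\qquad i\ne j.$$
Let $\Omega$ be an open convex set containing all $r_i$, and let $y$ differ from all $y_i$. Then the set of $r\in\Omega$ such that
$$(r-r_i)^T(y-y_i)>\|r-r_i\|^2,\qquad\text{for all }i,$$
is open and nonempty.

**Proof.** Openness is clear. The functions $\phi_i(r)=\|r-r_i\|^2-(r-r_i)^T(y-y_i)$ are convex. Suppose that they are nowhere simultaneously negative on $\Omega$. By the theorem of the alternative for strict convex inequalities (Ref. 15, Theorem 21.1), there are $\lambda_i\ge0$ with sum 1 such that $\sum\lambda_i\phi_i\ge0$ on $\Omega$. At $\bar r=\sum\lambda_ir_i\in\Omega$,
$$\sum_i\lambda_i\phi_i(\bar r)=\frac12\sum_{i,j}\lambda_i\lambda_j\big[\|r_i-r_j\|^2-(r_i-r_j)^T(y_i-y_j)\big].$$
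This is negative unless some $\lambda_i$ equals 1. In that case, for small $\tau>0$, the point $r_i+\tau(y-y_i)$ lies in $\Omega$, and $\phi_i$ takes there the value $(\tau^2-\tau)\|y-y_i\|^2<0$. Both cases give a contradiction. □

**Lemma 3.2.** Let $F$ be admissible, let $S\subset\mathbb R^n$ be finite and nonempty, and let $\tilde x\notin S$ and $\tilde f\in\mathbb R^n$. Assume one of the following conditions:

(i) $P_Z\tilde x\notin\operatorname{span}P_Z(S)$, and $(x-\tilde x)^T[F(x)-\tilde f]>0$ for all $x\in S$;

(ii) the vector $\xi=\tilde f-F(\tilde x)$ lies in $X$, and $\xi^T(x-\tilde x)\le0$ for all $x\in S$.

Then there is an admissible $\tilde F$ with $\tilde F=F$ on $S$ and $\tilde F(\tilde x)=\tilde f$.

**Proof.** Let $\mu>0$ be a modulus of strong monotonicity of $F$.

(i) Choose $w\in Z$ orthogonal to $S$ with $w^T\tilde x=1$. For $L>0$, put
$$F_1(x)=F(x)-L\operatorname{dist}(x,S)\,w,\qquad x\in X\cup S.$$
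This mapping is Lipschitz continuous, agrees with $F$ on $S$, and satisfies $e^TF_1=0$ on $X$. It is strongly monotone on $X\cup S$, because $w$ is orthogonal to that set. Moreover,
$$(x-\tilde x)^T[F_1(x)-\tilde f]=\theta(x)+L\operatorname{dist}(x,S),\tag{19}$$
where
$$\theta(x)=(x-\tilde x)^T[F(x)-\tilde f]\ge\mu\|x-\tilde x\|^2-\|F(\tilde x)-\tilde f\|\,\|x-\tilde x\|.$$
The set $\{\theta\le0\}$ is compact and disjoint from $S$. Thus, for large $L$, the right side of (19) is positive everywhere. By continuity and quadratic growth, it is then at least a positive multiple of $1+\|x\|^2$.

Let $\Gamma$ consist of the graph of $F_1$ and the pair $(\tilde x,\tilde f)$. The facts just proved give $\kappa\in(0,1/4)$ such that any two pairs in $\Gamma$ satisfy $\Delta x^T\Delta f\ge\kappa\|\Delta x+\Delta f\|^2$. Equivalently,
$$\|\Delta x-\Delta f\|^2\le(1-4\kappa)\|\Delta x+\Delta f\|^2.$$
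Hence $x+f\mapsto x-f$, for $(x,f)\in\Gamma$, is a well-defined strict contraction. By Kirszbraun's theorem (Ref. 16), it extends to a mapping $C$ on $\mathbb R^n$ with the same Lipschitz constant.

The mapping $J=(I+C)/2$ is a nonexpansive bijection with a Lipschitz inverse. Therefore, $\tilde F=J^{-1}-I$ is Lipschitz continuous, and its graph contains $\Gamma$. For points $x=J(y)$,
$$\Delta x^T\Delta\tilde F=\tfrac14\big(\|\Delta y\|^2-\|\Delta C\|^2\big)\ge\kappa\|\Delta y\|^2\ge\kappa\|\Delta x\|^2.$$
Thus, $\tilde F$ is admissible.

(ii) Let $\sigma=\operatorname{dist}(\tilde x,S)$, and put $\tilde F=F+\phi\,\xi$, where
$$\phi(x)=\max\{0,\ 1+L\xi^T(x-\tilde x)-\|x-\tilde x\|/\sigma\},\qquad L>0.$$
The function $\phi$ is Lipschitz continuous, vanishes on $S$, and equals 1 at $\tilde x$. Also, $e^T\tilde F=e^TF$. For $h=x-x'$, we have
$$\phi(x)-\phi(x')=\tau(L\xi^Th-\omega),$$
with some $\tau\in[0,1]$ and $|\omega|\le\|h\|/\sigma$. Consequently,
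$$[\phi(x)-\phi(x')]\,\xi^Th\ge-\|h\|^2/(4L\sigma^2).$$
So $\tilde F$ is strongly monotone when $4L\sigma^2\mu>1$. □

**Theorem 3.1.** Let $X$ and $K$ be given by (16), and let $d,\varepsilon>0$ satisfy
$$\varepsilon(\varepsilon+\delta)<d^2/(4N).$$
For every $(N,M)$-method, there is an admissible $F$ with the following properties. For $x^0=G^{-1}(0)$, the solution $x^*$ satisfies $\|G(x^0)-G(x^*)\|\le d$, the closed ball of radius $\delta$ about $G(x^*)$ lies in $K$, and the output satisfies
$$\|r(\hat x)\|>\varepsilon.$$

**Proof.** Regard $x^0$ as the answer to an initial inversion at $0$, and append an evaluation of $F$ at $\hat x$. There are then at most $N+1$ inversions and $M+1$ evaluations. We answer these calls one at a time, changing $F$ without changing any earlier answer.

*Step 1: Parameters.* Choose $\gamma>0$ with
$$\varepsilon(\varepsilon+\delta)<\gamma^2N/(N+1)<d^2/(4N).$$
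Define $c\ge0$ and $\rho>0$ by
$$c^2+c\delta=\gamma^2\,\frac{N-1}{N+1},\qquad\rho^2=c^2+\frac{\gamma^2}{N+1}.\tag{20}$$
Since $\rho\ge c$, we have $\rho(\rho+\delta)\ge\gamma^2N/(N+1)$. Hence $\rho>\varepsilon$.

Take mutually orthogonal vectors $v_0,\dots,v_N,g_0,\dots,g_M$ in $X$, with $\|v_j\|=\gamma$ and $\|g_j\|=1$. We call these $T$ vectors *directions*. For $\eta>0$, put
$$\begin{aligned}
y^*&=-2\Big(\frac N{N+1}+\eta\Big)\sum_jv_j-2\eta\sum_jg_j,\\
a&=ce+\frac1{N+1}\sum_jv_j+\eta\sum_jg_j.
\end{aligned}\tag{21}$$
As $\eta\to0$, we have $\|y^*\|^2\to4\gamma^2N^2/(N+1)<d^2$ and $\|a\|\to\rho$. Fix $\eta$ so small that
$$\|y^*\|\le d,\qquad\varepsilon\|a\|<\rho^2.\tag{22}$$

*Step 2: Invariants.* We maintain an admissible $F$ with $F(y^*)=0$, a vector $\bar y\in X$, and a list of distinct recorded points $x_i$. The list contains every point returned by an inversion or submitted for evaluation. Write $y_i=G(x_i)$ and $r_i=r(x_i)$.

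Each new recorded point uses up one direction: some $v_j$ for an inversion, and some $g_j$ for an evaluation. Let $W$ be the orthogonal complement of the unused directions. It contains $X^\perp$ and is therefore invariant under $P_X$. We require that $\bar y,x_i,F(x_i)\in W$, so that also $y_i,r_i\in W$. We further require that every recorded pair $(y,r)=(y_i,r_i)$ satisfy
$$(r-ce)^T(y-\bar y)>\|r-ce\|^2+\gamma^2,\tag{23}$$
$$\gamma^2+c^2-c\delta-2c\,e^Tr+r^T(\bar y-y^*)>0,\tag{24}$$
$$a^Tr>\varepsilon\|a\|.\tag{25}$$
Initially, the list is empty, $\bar y=0$, and $F(x)=x-y^*$.

Since $y^*\in X$ and $F(y^*)=0$, the solution is always $x^*=y^*=G(x^*)$. By (16) and (22), it has the properties stated in the theorem.

*Step 3: Rotation.* Suppose that the next call has input $q$ and that $m\le T-1$ directions have been used. Let $E\subseteq X$ be spanned by the used directions, $\bar y$, and all vectors $P_Xx_i$ and $P_XF(x_i)$. The unused directions lie in $X\cap E^\perp$. Since $\dim E\le m+2T-1$,
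$$\dim(X\cap E^\perp\cap q^\perp)\ge T-m.$$
Hence some orthogonal transformation $O$ fixes $E+X^\perp$ pointwise and maps the unused directions into $q^\perp$.

Replace the directions, $y^*$, and $a$ by their images, and replace $F$ by $x\mapsto OF(O^Tx)$. This preserves (21), all earlier answers, and all invariants. We may therefore assume that $q\in W$.

If the call concerns a recorded point, we answer it from the list. Otherwise, we proceed by Step 4 or Step 5, where $S$ denotes the set consisting of $y^*$ and the recorded points.

*Step 4: Inversion at $y\in K\cap W$, with $y\ne y_i$ for all $i$.* The inequalities (23)–(24) are strict and finite in number. By moving $\bar y$ slightly in $X\cap W$, we may assume that $\bar y\ne y$. Take an unused direction $v=v_j$, and put
$$b=ce+v,\qquad\bar y'=\bar y-2v,\qquad W'=W\oplus\mathbb Rv.$$
Since $v\perp W$, inequality (23) gives
$$(r_i-b)^T(y_i-\bar y)>\|r_i-b\|^2.$$
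Together with (18) and the strong monotonicity of $F$, this shows that the recorded pairs and the auxiliary pair $(\bar y,b)$ satisfy the hypothesis of Lemma 3.1.

Let $\Omega$ be the set of $r\in W'$ that satisfy (24), with $\bar y'$ in place of $\bar y$, and (25). It is convex and open in $W'$. It contains all $r_i$, since $r_i\perp v$. It also contains $b$. Indeed, $a^Tb=\rho^2>\varepsilon\|a\|$, and by (20)–(21) the left side of (24) at $b$ equals
$$\gamma^2-c^2-c\delta-2\gamma^2+2\gamma^2\Big(\frac N{N+1}+\eta\Big)=2\eta\gamma^2>0.$$
Lemma 3.1, applied in $W'$, gives a nonempty open set of $r\in\Omega$ with
$$(r-r_i)^T(y-y_i)>\|r-r_i\|^2,\qquad\text{for all }i,\tag{26}$$
$$(r-b)^T(y-\bar y)>\|r-b\|^2.\tag{27}$$
Since $Z\subseteq W'$ and $\dim Z>m$, we can choose such an $r$ with $P_Zr\notin\operatorname{span}\{P_Zx_i\}$.

Because $v^T(y-\bar y)=0$, inequality (27) can be rewritten as
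$$(r-ce)^T(y-\bar y')>\|r-ce\|^2+\gamma^2.$$
Thus, $(y,r)$ satisfies (23)–(25) with $\bar y'$. The old pairs do so as well, since $r_i$ and $e$ are orthogonal to $v$. Using $e^Ty\ge-\delta$ and $e^T\bar y'=0$, we obtain from (23)–(24)
$$\begin{aligned}
r^T(y-y^*)&=(r-ce)^T(y-\bar y')+c\,e^Ty+r^T(\bar y'-y^*)\\
&>\|r-ce\|^2+\gamma^2-c\delta+r^T(\bar y'-y^*)>\|r\|^2.
\end{aligned}\tag{28}$$

Let $(x,f)$ correspond to $(y,r)$ under (17). Then $x,f\in W'$ and $P_Zx=P_Zr$, while $P_Zy^*=0$. By (18), (26), and (28), condition (i) of Lemma 3.2 holds for $(\tilde x,\tilde f)=(x,f)$. Replace $F$ by the resulting mapping and $\bar y$ by $\bar y'$. Mark $v$ as used, record $x$, and return it.

*Step 5: Evaluation at an unrecorded point $x\in W$.* Take an unused direction $g=g_j$. Since $g^Ty^*=-2\eta$, we have $y^*\notin W$, and so $x\notin S$. For $\Lambda>0$, put
$$f=P_WF(x)+\Lambda g,\qquad\bar y'=\bar y-\eta g.$$
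The vector $\xi=f-F(x)$ lies in $W^\perp\subseteq X$, so $\xi^T(x_i-x)=0$ for all $i$. Also, $\xi^T(y^*-x)$ equals $-2\eta\Lambda$ plus a term independent of $\Lambda$. Hence condition (ii) of Lemma 3.2 holds for large $\Lambda$.

The pair associated with $(x,f)$ has the form
$$(y,r)=(y'+\Lambda g,\ r'+\Lambda g),$$
where $y',r'\in W$ do not depend on $\Lambda$. Substitute it into (23)–(25), with $\bar y'$ in place of $\bar y$. In each inequality, the left side minus the right side equals $\eta\Lambda$ plus a term independent of $\Lambda$. So all three hold for large $\Lambda$. They remain true for the old pairs, since $r_i$ and $e$ are orthogonal to $g$.

Fix such a $\Lambda$. Update $F$ by Lemma 3.2(ii), and replace $\bar y$ by $\bar y'$. Mark $g$ as used, record $x$, and return $f$.

*Step 6: Conclusion.* The final mapping $F$ agrees with every answer. Since the method is deterministic, it makes the same calls and gives the same output when run on this $F$. The point $\hat x$ is recorded, so (25) gives $\|r(\hat x)\|>\varepsilon$. □

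Theorems 2.1(b) and 3.1 together give the complexity of the problem class.

**Corollary 3.1.** Fix $M\ge0$, $d,\varepsilon>0$, and $\delta\ge0$. Consider all problems, in all dimensions, that satisfy Assumption A with $G(x^0)\in K$ and have a solution as in Theorem 2.1(b). Let $N^*$ be the least $N\ge1$ for which some $(N,M)$-method guarantees $\|r(\hat x)\|\le\varepsilon$ on this class. Then
$$\Big\lceil\frac{d^2}{4\varepsilon(\varepsilon+\delta)}\Big\rceil\le N^*\le\Big\lceil\frac{(d+\delta)^2}{4\varepsilon(\varepsilon+\delta)}\Big\rceil.$$
For $\delta=0$, we have $N^*=\lceil d^2/(4\varepsilon^2)\rceil$, and the smallest worst-case residual of an $(N,M)$-method is exactly $d/(2\sqrt N)$.

**Remark 3.1.** Permitting inversions outside $K$ would not change the corollary. Indeed, the restriction of the mapping in Theorem 3.1 to $D(F)=G^{-1}(K)$ still satisfies Assumption A. For this restriction, $G(x)=y$ is unsolvable whenever $y\notin K$, so such a call gives no information. On the other hand, the Lipschitz constant in the construction is not bounded in advance. The lower bound does not apply to classes with a prescribed Lipschitz constant.

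Finally, we determine the worst-case order of the original method.

**Proposition 3.1.** Let $H=I$, $0<\alpha<2$, and $k\ge1$. Let $\omega_k$ be the supremum of $\|r(x^k)\|$ for iteration (2), over all dimensions and all problems satisfying Assumption A with $G(x^0)\in K$ and $\|G(x^0)-G(x^*)\|\le d$ for some solution $x^*$. Then
$$\tfrac15\,d\,k^{-1/4}\le\omega_k\le C_\alpha\,d\,k^{-1/4},$$
where $C_\alpha$ depends only on $\alpha$.

**Proof.** Write $y^j=G(x^j)$ and $y^*=G(x^*)$. By (3), the mapping $P_K(I-\alpha\Phi)$ is nonexpansive on $K$, and
$$\alpha(2-\alpha)\|r(x^j)\|^2\le\|y^j-y^*\|^2-\|y^{j+1}-y^*\|^2.\tag{29}$$
The numbers $\|y^{j+1}-y^j\|$ are nonincreasing and at most $\alpha\|r(x^j)\|$. Summing (29) therefore gives
$$(k+1)\|y^{k+1}-y^k\|^2\le\alpha d^2/(2-\alpha).$$
For $j=k$, the right side of (29) is at most $2d\|y^{k+1}-y^k\|$. This proves the upper bound.

For the lower bound, let $m=k+1$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Define an orthogonal matrix $U$ by $Ue_j=e_{j+1}$ for $j<m$ and $Ue_m=-e_0$. Since $U^{m+1}=-I$, the matrix $I-U$ is invertible. Put
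$$G=2(I-U)^{-1},\qquad F=(G-I)/\beta,\qquad X=\{0\},\qquad K=e_0^\perp.$$
For $y=G(x)$, the vectors $x=(y-Uy)/2$ and $\beta F(x)=(y+Uy)/2$ are orthogonal. So the linear mapping $F$ is monotone, and Assumption A holds with $x^*=0$ and $r(x)=x$. With $p=\alpha/2$, iteration (2) reads
$$y^{j+1}=P_K[(1-p)y^j+pUy^j].$$

Let $B$ be a binomial random variable with parameters $k,p$, and let
$$\mathcal I=\{i\in\{0,\dots,k\}:|i-pk|\le\sqrt k\}.$$
This set has $\ell\le3\sqrt k$ elements, and $\Pr(B\in\mathcal I)\ge3/4$ by Chebyshev's inequality. Start from
$$y^0=d\,\ell^{-1/2}\sum_{i\in\mathcal I}e_{m-i}\in K.$$
Then $\|y^0\|=d$ and $e_m^Ty^k=d\,\ell^{-1/2}\Pr(B\in\mathcal I)$. Hence
$$\|r(x^k)\|\ge e_0^Tx^k=\tfrac12e_m^Ty^k\ge(\sqrt3/8)\,d\,k^{-1/4}\ge\tfrac15\,d\,k^{-1/4}.\qquad\square$$

**Remark 3.2.** Proposition 3.1 concerns the last iterate. For the best iterate of (2), summing (29) gives
$$\min_{k\le N}\|r(x^k)\|\le d/\sqrt{\alpha(2-\alpha)(N+1)}.$$
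Theorem 3.1 shows that this order is optimal. For a given accuracy, Theorem 2.1 requires asymptotically one quarter of the inversions that this estimate requires at its best parameter, $\alpha=1$.

## 4. Conclusions

Under the assumptions that Zhao's convergence theorem places on the problem, the best dimension-free residual bound for a deterministic method with $N$ inversions is exactly $d/(2\sqrt N)$. Algorithm 2.1 attains this bound and retains global convergence. The order $1/N$ known for $K=\mathbb R^n$ is therefore unattainable for general $K$. The same algorithm recovers that order when $G(x^*)$ is interior to $K$, without knowing its distance to the boundary.

The exact bound requires the cycle length to be chosen in advance, and the lower bound uses a dimension proportional to the number of calls. We have not treated randomized methods or fixed dimensions. For $\delta>0$, the two bounds in Corollary 3.1 differ, before rounding, by the factor $(1+\delta/d)^2$, and the exact value remains to be determined.
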